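\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\snr}{\mathrm{SNR}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bmin}{\beta_{\min}}
\newcommand{\tS}{\tilde{\Sigma}}

\begin{document}
\title{Tractable learning in power grids with adjacent zero-injection nodes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the recovery of a loopy power grid from nodal voltages when an unknown set of nodes has no injection. The algorithm of Deka, Doddi, Misra and Salapaka requires these nodes to be non-adjacent. It also requires a signal-to-noise ratio (SNR) of order $s^4$, where $s$ is the largest nodal susceptance divided by the smallest line susceptance. We improve both requirements. Our polynomial-time algorithm turns the voltage covariance into the hitting probabilities of a random walk, and is exact for all line parameters and injection variances. It recovers every grid whose terminal nodes are excited and whose loops each contain four or more excited nodes, and the number four is best possible. It also recovers zero-injection backbones with arbitrary loops, if each of their nodes feeds an excited terminal node. On the grids covered before, and on tree-shaped zero-injection clusters of bounded size, an SNR linear in $s$ suffices. We prove that this order is optimal.
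\end{abstract}
\begin{IEEEkeywords}
Topology learning, zero-injection bus, hitting probability, Kron reduction, inverse covariance, noise margin.
\end{IEEEkeywords}

\section{Introduction}
The set of energized lines in a power grid changes with switching and is often not metered, so operators would like to infer it from nodal voltages. The tutorial \cite{tutorial} surveys this problem. A grid that is known to be radial can be learned as a minimum spanning tree \cite{mst}, or by actively probing its leaves \cite{probing}. For loopy grids, one can use current measurements \cite{rin} or known injection variances \cite{bulk}. With voltages alone, the signs of the inverse covariance give the edges of radial grids \cite{bolognani} and of grids without three-node loops \cite{meshed}, provided every node is excited. Real grids, however, contain junctions with no injection, and these make the covariance singular. Deka, Doddi, Misra and Salapaka \cite{ddms} treated this under-excited regime for loopy grids, and we know of no later work that relaxes their hypotheses. Besides uncorrelated injections, they assume the following.
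\begin{itemize}
\item[(D1)] Zero-injection nodes are internal and pairwise non-adjacent.
\item[(D2)] There is no loop of size $3$, loops of size $4$ have no zero-injection node, and loops of size $5$ have at most one.
\end{itemize}
Their main result \cite[Theorem 8]{ddms} recovers the edges between non-reference nodes, in the large-sample limit, when
\begin{equation}\label{old}
\snr\ge\max\Big\{\frac{d_{\max}}{\bmin^2\sigma},\ 16\sqrt2\,s_{id}^2,\ 2(1+s_{id}^2+s_{id}^4)\Big\}.
\end{equation}
The parameters are defined in Section~\ref{sec:prelim}. Condition (D1) already excludes two consecutive junctions, and examples in \cite{ddms} show that the regressions used there fail without it. Our goal is to learn loopy grids with adjacent zero-injection nodes, and to find the true order of the noise margin.

\subsection{Contribution}
The voltage at a zero-injection node is an average of excited voltages, weighted by the absorption probabilities of a random walk. We show that minimum ratios of these weights give the probabilities that the walk hits one node from another. The inverse of the resulting matrix displays every edge at a zero-injection node. We characterize the graphs on which the ratio formula is exact, and obtain the following (Theorems~\ref{thm:main} and~\ref{thm:limits}).

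\emph{First}, non-adjacency is not needed. We recover every grid whose terminal nodes are excited and whose loops each have at least four excited nodes. With three in place of four no method can succeed, even at arbitrarily large girth. Our class also includes all grids satisfying (D1) and (D2), and grids whose zero-injection nodes induce any prescribed graph.

\emph{Second}, under (D1) and (D2) our noise condition is always weaker than \eqref{old}. It holds when $\snr\ge3\kappa s_{id}$, where $\kappa$ is the ratio of the extreme injection variances. The linear order is optimal, and it extends to tree-shaped clusters of adjacent zero-injection nodes of bounded size. For general clusters we give an explicit margin.

We take from \cite{ddms} the nodal regression that locates zero-injection nodes, and the use of the sign test of \cite{bolognani,meshed} on a Kron-reduced grid. The minimum ratio of two distributions is the maximal mixture proportion of Blanchard, Lee and Scott \cite{bls}. The link between walks and networks is classical \cite{ds}.

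Section~\ref{sec:prelim} sets up the model. Section~\ref{sec:zero} finds the zero-injection nodes and their edges. Section~\ref{sec:exc} finds the other edges and states the main theorem. Section~\ref{sec:limits} gives the lower bounds, and Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}
\subsection{Notation}
The grid is a connected simple graph $\cG=(\cV,\cE)$ with $\cV=\{0,\dots,N\}$ and reference node $0$. Edge $(ij)$ has susceptance $\beta_{ij}>0$, and $\beta_{ij}=0$ for non-edges. The weighted Laplacian on $\cV$ is $L$. A node is \emph{terminal} if it has degree one and \emph{internal} otherwise. A \emph{loop} is a simple cycle.

The zero-injection nodes form a set $\cU\subseteq\cV\setminus\{0\}$. The nodes of $\cB=\cV\setminus\cU$, including the reference, are \emph{excited}, and $\cS=\cB\setminus\{0\}$ is nonempty. For $\cW\subseteq\cU$, let $\partial\cW$ be the set of excited nodes with a neighbor in $\cW$. A \emph{cluster} is a connected component of the subgraph induced by $\cU$. We write $e_i$ for a coordinate vector and $\|\cdot\|$ for the Euclidean or spectral norm.

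\subsection{Structure recovery problem}
As in the theorems of \cite{ddms}, we use the DC power flow model
\[
\theta_0=0,\qquad (L\theta)_i=p_i\quad(i\ne0).
\]
Here $p_{\cU}=0$, and $p_{\cS}$ has mean zero and covariance $D\succ0$. The following is used only from Section~\ref{sec:exc} on.

\begin{assumption}\label{a:unc}
$D$ is diagonal, with entries $d_k$, $k\in\cS$.
\end{assumption}

Let $\Sigma$ be the covariance of $(\theta_1,\dots,\theta_N)$, and $\Sigma_{\cS}$ its principal block on $\cS$. In the large-sample limit the observer has
\[
\tS=\Sigma+\Sigma_n,\qquad 0\preceq\Sigma_n\preceq\nu I,
\]
where the noise covariance $\Sigma_n$ is unknown and need not be diagonal. The task is to find $\cE$ without knowing $\cU$, $L$ or $D$. We put
\[
\sigma=\lambda_{\min}(\Sigma_{\cS}),\quad \snr=\frac{\sigma}{\nu},\quad
\bmin=\min_{(ij)\in\cE}\beta_{ij},\quad
s=\max_{i\in\cV}\frac{L(i,i)}{\bmin},\quad
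\kappa=\frac{d_{\max}}{d_{\min}}.
\]
The parameter $s_{id}\le s$ is the same maximum taken over $i\ne0$. With $\nu=\|\Sigma_n\|$, our SNR is that of \cite{ddms}.

\subsection{Random walk on the grid}
Consider the walk that steps from $u\in\cU$ to $j$ with probability $\beta_{uj}/L(u,u)$ and stops as soon as it is in $\cB$. For a walk started at $j\in\cV$, with time zero counted as a visit, let
\begin{itemize}
\item $F(j,k)$ be the probability that it visits $k\in\cV$;
\item $P(j,b)=F(j,b)$ be the probability that it stops at $b\in\cB$;
\item $Q_v(j,b)$ be the probability that it stops at $b$ without visiting $v\in\cU$.
\end{itemize}
Let $\Gamma=L_{\cU\cU}^{-1}$.

\begin{lemma}\label{lem:walk}
We have $P_{\cU\cB}=-\Gamma L_{\cU\cB}$, and $F(w,v)=\Gamma(w,v)/\Gamma(v,v)$ for $w,v\in\cU$. The matrix $F$ is invertible, with
\begin{equation}\label{Finv}
F^{-1}(u,:)=\Gamma(u,u)L(u,:)\quad(u\in\cU),\qquad F^{-1}(b,:)=e_b^T\quad(b\in\cB).
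\end{equation}
For $v\in\cU$, $w\in\cV$ and $b\in\cB$,
\begin{align}
P(w,b)&=F(w,v)P(v,b)+Q_v(w,b),\label{split}\\
g(v,b)&:=\frac{P(v,b)}{\Gamma(v,v)}=\sum_j\beta_{vj}Q_v(j,b).\label{g}
\end{align}
\end{lemma}
\begin{proof}
Summing the powers of the transition matrix on $\cU$ shows that $\Gamma(w,v)L(v,v)$ is the expected number of visits to $v$ from $w$. Summing over the last step gives $P_{\cU\cB}$. The Markov property at the first visit to $v$ gives $F(w,v)$ and \eqref{split}. If $\Lambda$ is the diagonal part of $\Gamma$, then
\[
F=\begin{bmatrix}\Gamma\Lambda^{-1}&-\Gamma L_{\cU\cB}\\0&I\end{bmatrix},\qquad
F^{-1}=\begin{bmatrix}\Lambda L_{\cU\cU}&\Lambda L_{\cU\cB}\\0&I\end{bmatrix},
\]
which is \eqref{Finv}. In particular $L(v,:)P=0$ and $L(v,:)Fe_v=1/\Gamma(v,v)$. Multiplying \eqref{split} by $L(v,w)$, summing over $w$ and using $Q_v(v,b)=0$ gives \eqref{g}.
\end{proof}

The Kron-reduced Laplacian \cite{kron} is $\hat L=L_{\cB\cB}-L_{\cB\cU}\Gamma L_{\cU\cB}$. Let $\hat H=\hat L_{\cS\cS}\succ0$, and let $X$ be $P$ without its reference row and column. Eliminating $\theta_{\cU}$ from the flow equations gives $(\theta_1,\dots,\theta_N)^T=X\theta_{\cS}$ and $\hat H\theta_{\cS}=p_{\cS}$. Hence
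\begin{equation}\label{cov}
\Sigma=X\Sigma_{\cS}X^T,\qquad \Sigma_{\cS}^{-1}=\hat HD^{-1}\hat H.
\end{equation}
Define $a_b\in\mathbb{R}^{\cS}$ by $a_b=e_b$ for $b\in\cS$ and $a_0=-\one$. The rows of $P$ sum to one, so
\begin{equation}\label{Pdata}
P(u,b)=\Sigma_{u\cS}\Sigma_{\cS}^{-1}a_b+1_{\{b=0\}}\qquad(u\in\cU,\ b\in\cB).
\end{equation}
Thus $\Sigma$ determines $P$ once $\cU$ is known.

\section{Identifying zero-injection nodes and their edges}\label{sec:zero}
\subsection{Structural assumptions}
In place of (D1), we ask that no other connected set of zero-injection nodes touch all the excited neighbors of a cluster.

\begin{assumption}\label{a:irr}
Every cluster $\cC$ has $|\partial\cC|\ge2$, and $\cC$ is the only connected set $\cW\subseteq\cU$ with $\partial\cW\supseteq\partial\cC$.
\end{assumption}

For $v\in\cU$ and $w\in\cV\setminus\{v\}$, call $c\in\cB$ a \emph{witness} for $(w,v)$ if $P(v,c)>0$ and $Q_v(w,c)=0$. Call the grid \emph{tree-clustered} if all nodes of $\cU$ are internal and every loop has at least three excited nodes. Let $T_{\cC}$ be the graph formed by the edges that meet the cluster $\cC$.

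\begin{lemma}\label{lem:struct}
(a) Assumption~\ref{a:irr} holds if and only if every pair $(w,v)$ has a witness.

(b) In a tree-clustered grid, each $T_{\cC}$ is a tree with leaf set $\partial\cC$, distinct clusters satisfy $|\partial\cC\cap\partial\cC'|\le1$, and Assumption~\ref{a:irr} holds.

(c) Assumption~\ref{a:irr} holds, whatever the graph on $\cU$, if each node of $\cU$ is internal and has an excited terminal neighbor.
\end{lemma}
\begin{proof}
(a) Let $v\in\cC$. Then $P(v,c)>0$ exactly for $c\in\partial\cC$. For $w\in\cB$, $Q_v(w,c)>0$ exactly for $c=w$. So all these pairs have witnesses if and only if $|\partial\cC|\ge2$. For $w\in\cU$, let $\cW$ be the component of $w$ in $\cU\setminus\{v\}$; note that $\cW\ne\cC$. Then $Q_v(w,c)>0$ exactly for $c\in\partial\cW$, so $(w,v)$ lacks a witness if and only if $\partial\cW\supseteq\partial\cC$. Finally, any nonempty connected subset of $\cU$ other than $\cC$ misses some $v\in\cC$, and hence lies in such a component $\cW$.

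(b) A loop inside $\cC$ has no excited node. An excited node with two neighbors in $\cC$ creates a loop with one excited node. Two nodes in $\partial\cC\cap\partial\cC'$ create a loop with two. All three are excluded and no node of $\cC$ is terminal, which proves the first two claims and $|\partial\cC|\ge2$. Now let $v\in\cC$. If $w\in T_{\cC}$, any leaf in a component of $T_{\cC}-v$ not containing $w$ is a witness. If $w$ lies in another cluster $\cC'$, any node of $\partial\cC\setminus\partial\cC'$ is one. If $w\in\cB\setminus\partial\cC$, any node of $\partial\cC$ is one.

(c) Clearly $|\partial\cC|\ge2$. A set $\cW$ with $\partial\cW\supseteq\partial\cC$ contains the unique neighbor of each terminal node in $\partial\cC$. So it contains $\cC$, and equals $\cC$ if it is connected.
\end{proof}

\subsection{Noiseless setting}
For an $N\times N$ matrix $M\succeq0$ and a node $i\ne0$, consider the regression of \cite{ddms}.

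\noindent\textbf{Nodal Regression:}
\begin{equation}\label{reg}
\phi_i(M)=\min\{y^TMy:\ y=e_i-x,\ x\ge0,\ x_i=0,\ \one^Tx\le1\}.
\end{equation}
Every feasible $y$ has $\|y\|^2\le2$. Let $\gamma=1-\max_{u\in\cU,\,b\in\cS}P(u,b)$, with $\gamma=1$ if $\cU$ is empty.

\begin{theorem}\label{thm:U}
Suppose $|\partial\cC|\ge2$ for every cluster. Then $\phi_i(\Sigma)=0$ for $i\in\cU$, and $\phi_i(\Sigma)\ge\sigma\gamma^2>0$ for $i\in\cS$.
\end{theorem}

Knowing $\cU$, we compute $P$ by \eqref{Pdata} and form the following matrix.

\noindent\textbf{Minimum Ratio:}
\[
R(w,k)=\min_{c\in\cB:\ P(k,c)>0}\frac{P(w,c)}{P(k,c)}\qquad(w,k\in\cV).
\]

\begin{theorem}\label{thm:ratio}
For any choice of susceptances, $R=F$ if and only if Assumption~\ref{a:irr} holds. In that case, for all $u\in\cU$ and $j\ne u$,
\begin{equation}\label{edges}
\frac{\beta_{uj}}{L(u,u)}=-\frac{R^{-1}(u,j)}{R^{-1}(u,u)}.
\end{equation}
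\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:U}]
Each row of $P$ indexed by $\cU$ has at least two positive entries, so $\gamma>0$. For $u\in\cU$, the vector
\begin{equation}\label{null}
y^u=e_u-\sum_{b\in\cS}P(u,b)e_b
\end{equation}
is feasible and has $X^Ty^u=0$, so $\Sigma y^u=0$. For $i\in\cS$ and any feasible $y$, we have $(X^Ty)_i=1-\sum_{u\in\cU}x_uP(u,i)\ge\gamma$. By \eqref{cov}, $y^T\Sigma y\ge\sigma\|X^Ty\|^2\ge\sigma\gamma^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ratio}]
If $k\in\cB$, only $c=k$ occurs in the minimum, and $R(w,k)=F(w,k)$. Both matrices have unit diagonal. For $v\in\cU$ and $w\ne v$, \eqref{split} gives
\[
R(w,v)-F(w,v)=\min_{c:\ P(v,c)>0}\frac{Q_v(w,c)}{P(v,c)}\ge0,
\]
with equality exactly when $(w,v)$ has a witness. Now apply Lemma~\ref{lem:struct}(a) and \eqref{Finv}.
\end{proof}

\textbf{Note:} In the language of \cite{bls}, \eqref{split} is a mixture with proportion $F(w,v)$, and a witness makes it irreducible. Since $\beta_{uv}=\beta_{vu}$, \eqref{edges} also gives all susceptances in $T_{\cC}$ up to one factor per cluster.

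\subsection{Noisy setting}
If \eqref{reg} is applied to $\tS$ itself, a zero-injection node can have cost of order $\nu$. Discarding the small principal components first lowers this to order $\nu^2/\sigma$.

\begin{theorem}\label{thm:Unoise}
Suppose $|\partial\cC|\ge2$ for every cluster and $\snr>2\sqrt2/\gamma$. Obtain $M$ from $\tS$ by replacing each eigenvalue that is at most $\nu$ by zero. Then $\cU=\{i:\phi_i(M)\le2\nu^2/\sigma\}$.
\end{theorem}
\begin{proof}
Since $X^TX\succeq I$, the $|\cS|$ nonzero eigenvalues of $\Sigma$ are at least $\sigma$. Since $\Sigma\preceq\tS\preceq\Sigma+\nu I$, the top $|\cS|$ eigenvalues of $\tS$ are at least $\sigma>\nu$, and the others are at most $\nu$. Therefore $\Sigma\preceq\Sigma^2/\sigma$ and $M\preceq\tS^2/\sigma$. For $u\in\cU$, \eqref{null} gives
\[
\phi_u(M)\le\|\tS y^u\|^2/\sigma=\|\Sigma_ny^u\|^2/\sigma\le2\nu^2/\sigma.
\]
Let $i\in\cS$ and let $y$ be feasible. Write $y=y_1+y_2$ with $y_1$ in the range of $M$ and $My_2=0$. Then $y_1^T\Sigma y_1\le y_1^T\tS y_1=y^TMy$. Both $\tS-M$ and $\Sigma_n$ lie between $0$ and $\nu I$, so their difference has norm at most $\nu$. Thus $\|\Sigma y_2\|=\|(\tS-M-\Sigma_n)y_2\|\le\sqrt2\nu$, and $y_2^T\Sigma y_2\le2\nu^2/\sigma$. Theorem~\ref{thm:U} and the triangle inequality yield
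\[
\sqrt{y^TMy}\ge\|\Sigma^{1/2}y\|-\|\Sigma^{1/2}y_2\|
\ge\gamma\sqrt\sigma-\sqrt{2}\,\nu/\sqrt\sigma>\sqrt2\,\nu/\sqrt\sigma.\qedhere
\]
\end{proof}

Next we enclose $P$ in intervals. Let $\tilde P(u,b)$ be given by \eqref{Pdata} with $\tS$ in place of $\Sigma$, and let $\epsilon_b=\sqrt2\,\nu\|\tS_{\cS}^{-1}a_b\|$. For $u\in\cU$ put
\[
P^+(u,b)=\tilde P(u,b)+\epsilon_b,\qquad P^-(u,b)=\max\{0,\tilde P(u,b)-\epsilon_b\}.
\]
On the rows indexed by $\cB$, where $P$ is the identity, put $P^\pm=P$. With an empty minimum read as $\infty$, define
\[
F^+(w,k)=\min\Big\{1,\ \min_{c:\ P^-(k,c)>0}\frac{P^+(w,c)}{P^-(k,c)}\Big\}\qquad(w,k\in\cV).
\]
To bound the errors, let
\[
\chi=\max\Big\{1,\sqrt{\sigma\,\one^T\Sigma_{\cS}^{-1}\one}\Big\},\qquad \epsilon=\sqrt2\,\chi/\snr .
\]
The factor $\chi$ comes only from the reference column. It is bounded in Section~\ref{sec:exc}.

\begin{lemma}\label{lem:int}
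We have $\epsilon_b\le\sqrt2/\snr$ for $b\in\cS$, and $\epsilon_0\le\epsilon$. For all $w\in\cV$ and $b\in\cB$,
\[
P(w,b)-2\epsilon_b\le P^-(w,b)\le P(w,b)\le P^+(w,b)\le P(w,b)+2\epsilon_b.
\]
Moreover $F^+\ge F$ entrywise, and $F^+(w,v)-F(w,v)\le4\epsilon/P(v,c)$ for every witness $c$ of $(w,v)$.
\end{lemma}
\begin{proof}
As $\Sigma y^u=0$, we have $\tS_{u\cS}-P_{u\cS}\tS_{\cS}=(y^u)^T\Sigma_n(:,\cS)$. Multiplying by $\tS_{\cS}^{-1}a_b$ gives $|\tilde P(u,b)-P(u,b)|\le\epsilon_b$, which proves the enclosure. From $\tS_{\cS}\succeq\Sigma_{\cS}\succeq\sigma I$ we get $\|\tS_{\cS}^{-1}a_b\|^2\le a_b^T\Sigma_{\cS}^{-1}a_b/\sigma$, which bounds $\epsilon_b$. The enclosure and \eqref{split} give $F^+\ge F$. For a witness $c$,
\[
F^+(w,v)\big(P(v,c)-2\epsilon\big)\le F^+(w,v)P^-(v,c)\le P^+(w,c)\le F(w,v)P(v,c)+2\epsilon .
\]
The last claim follows because $F^+\le1$.
\end{proof}

We invert $F^+$ one row at a time by a linear program, in the spirit of \cite{clime}.

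\noindent\textbf{Hitting Regression:} for $u\in\cU$,
\begin{equation}\label{lp}
\min_{x\in\mathbb{R}^{\cV}}\ \max_{k\ne u}\big|(e_u-x)^TF^+e_k\big|\quad\text{s.t.}\quad x\ge0,\ x_u=0,\ \one^Tx=1.
\end{equation}
Let $\ell$ be the largest hop distance from a node of $\cU$ to $\cB$. Let $\alpha$ be the largest number such that every pair $(w,v)$ has a witness $c$ with $P(v,c)\ge\alpha$. It is positive under Assumption~\ref{a:irr}. If $\cU$ is empty, set $\ell=\alpha=1$.

\begin{theorem}\label{thm:lp}
Let Assumption~\ref{a:irr} hold and $\snr\ge91\chi\ell s^2/\alpha$. If $\hat x$ solves \eqref{lp}, the neighbors of $u$ are the nodes $j$ with $\hat x_j>1/(2s)$.
\end{theorem}
The proof is in Appendix~\ref{app:lp}.

\subsection{A linear noise margin for tree clusters}
For tree-clustered grids we can do better by testing whether some third node separates a given pair. For $v\in\cU$ and $j\ne v$, let
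\[
\cA_v(j)=\{b\in\cB:\ P^-(j,b)>F^+(j,v)P^+(v,b)\}.
\]
By Lemma~\ref{lem:int} and \eqref{split}, every $b\in\cA_v(j)$ has $Q_v(j,b)>0$.

\noindent\textbf{Branch Test:} \emph{Link} $w\in\cU$ to $z\in\cB$ if $P^-(w,z)>0$. Link distinct $w,z\in\cU$ if rows $w$ and $z$ of $P^-$ are both positive in at least two common columns. Split $\cU$ into \emph{groups}, the components of the links inside $\cU$. Accept a link $(wz)$, $w\in\cU$, as an edge if $\cA_v(w)\cap\cA_v(z)\ne\emptyset$ for every $v\notin\{w,z\}$ in the group of $w$.

Let $\mu=\max_{\cC}|\cC|\,|\partial\cC|$, with $\mu=1$ if $\cU$ is empty.

\begin{theorem}\label{thm:tree}
Let the grid be tree-clustered. Then $\gamma\ge1/(\mu s)$. If $\snr\ge12\chi\mu s$, the Branch Test accepts exactly the edges that meet $\cU$. If no two nodes of $\cU$ are adjacent, $\snr>2\sqrt2\,s_{id}$ suffices for the test to be correct on all pairs of non-reference nodes.
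\end{theorem}
The proof is in Appendix~\ref{app:tree}.

\section{Learning edges between excited nodes}\label{sec:exc}
\subsection{Structural assumptions}
\begin{assumption}\label{a:loop}
Every loop that uses an edge between two excited nodes has at least four excited nodes.
\end{assumption}

\begin{lemma}\label{lem:old}
A grid satisfying (D1) and (D2) is tree-clustered and satisfies Assumption~\ref{a:loop}.
\end{lemma}
\begin{proof}
By (D2), loops of size at most $5$ have at least four excited nodes. By (D1), a loop of size $l\ge6$ has at least $l/2\ge3$ excited nodes, and more than $l/2$ if two of them are consecutive.
\end{proof}

Let $\cN_2$ be the set of pairs of distinct excited nodes that lie in a common $\partial\cC$. It is known from Section~\ref{sec:zero}. Under Assumption~\ref{a:loop} no pair in $\cN_2$ is an edge, since it would close a loop with two excited nodes.

\subsection{Noiseless setting}
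For $i,j\in\cB$ let $K(i,j)=a_i^T\Sigma_{\cS}^{-1}a_j$. As $\hat L\one=0$, we have $\hat Ha_j=\hat L_{\cS j}$ for every $j\in\cB$, including $j=0$. Under Assumption~\ref{a:unc}, \eqref{cov} therefore gives
\begin{equation}\label{K}
K(i,j)=\sum_{k\in\cS}\hat L(k,i)\hat L(k,j)/d_k.
\end{equation}
The next result extends \cite[Theorem 6]{ddms} to clusters and to edges at the reference. We use the convention $1/d_0=0$.

\begin{theorem}\label{thm:sign}
Let Assumptions~\ref{a:unc} and~\ref{a:loop} hold, and let $i\ne j$ be excited with $(ij)\notin\cN_2$. If $(ij)\notin\cE$, then $K(i,j)\ge0$. If $(ij)\in\cE$, then
\begin{equation}\label{Kedge}
K(i,j)=-\beta_{ij}\big(\hat L(i,i)/d_i+\hat L(j,j)/d_j\big)<0.
\end{equation}
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:walk}, $\Gamma(u,v)$ is positive within a cluster and zero across clusters. So an off-diagonal entry of $\hat L$ is negative on edges and on $\cN_2$, and zero elsewhere. Also $\hat L(i,j)=-\beta_{ij}$. If $(ij)\notin\cE$, the terms $k\in\{i,j\}$ of \eqref{K} vanish and the others are nonnegative.

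Let $(ij)\in\cE$, and suppose a term with $k\notin\{i,j\}$ is nonzero. Then $k$ is joined to $i$ and to $j$ by paths whose interiors, possibly empty, lie in $\cU$. The two interiors do not meet the same cluster, because $(ij)\notin\cN_2$. With $(ij)$ the paths form a loop with three excited nodes, which is excluded. So only the terms in \eqref{Kedge} remain.
\end{proof}

\textbf{Note:} Each term of $K(0,0)$ in \eqref{K} is at most $\hat L(k,k)^2/d_k\le K(k,k)\le1/\sigma$. Hence $\chi^2$ is at most the degree of the reference in the Kron-reduced grid.

\subsection{Noisy setting}
Let $\tilde K(i,j)=a_i^T\tS_{\cS}^{-1}a_j$. We use the normalized test
\begin{equation}\label{test}
\tilde K(i,j)<-\sqrt{\tilde K(i,i)\tilde K(j,j)}\,\big/\,\snr .
\end{equation}

\begin{theorem}\label{thm:signnoise}
In the setting of Theorem~\ref{thm:sign}, let $\snr\ge3\kappa s$. Then \eqref{test} holds if and only if $(ij)\in\cE$. For $i,j\ne0$ it suffices that $\snr\ge\min\{2\kappa s_{id},\,d_{\max}/(\bmin^2\sigma)\}$.
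\end{theorem}
\begin{proof}
Put $\eta=1/\snr$, $m=\sqrt{K(i,i)K(j,j)}$ and $\tilde m=\sqrt{\tilde K(i,i)\tilde K(j,j)}$. Since $\Sigma_{\cS}\preceq\tS_{\cS}\preceq(1+\eta)\Sigma_{\cS}$, the matrix $\Delta=K-\tilde K$ satisfies $0\preceq\Delta\preceq\eta\tilde K$ and $\Delta\preceq\frac{\eta}{1+\eta}K$. Hence $\tilde m\le m$ and
\[
|\Delta(i,j)|\le\sqrt{\Delta(i,i)\Delta(j,j)}\le\min\Big\{\eta\tilde m,\ \frac{\eta m}{1+\eta}\Big\}.
\]
For a non-edge, $\tilde K(i,j)\ge-\eta\tilde m$, so \eqref{test} fails. For an edge let $\rho=|K(i,j)|/m>0$. If $\rho\ge2\eta$, then
\[
\tilde K(i,j)\le-\Big(\rho-\frac{\eta}{1+\eta}\Big)m<-\eta m\le-\eta\tilde m,
\]
so \eqref{test} holds.

It remains to show $\rho\ge2\eta$. Since $\hat L$ is a Laplacian, \eqref{K} gives $K(i,i)\le2\hat L(i,i)^2/d_{\min}$ for $i\ne0$, and $K(0,0)\le\hat L(0,0)^2/d_{\min}$. At either end of the edge, $\bmin\le\hat L(i,i)\le L(i,i)$. If $j=0$, \eqref{Kedge} gives
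\[
\rho\ge\frac{\bmin}{\sqrt2\,\kappa\hat L(0,0)}\ge\frac1{\sqrt2\,\kappa s}.
\]
If $i,j\ne0$, it gives
\[
\rho\ge\frac{\bmin}{2\kappa}\Big(\frac1{\hat L(i,i)}+\frac1{\hat L(j,j)}\Big)\ge\frac1{\kappa s_{id}}.
\]
In this case $m\le1/\sigma$, so also $\rho\ge2\bmin^2\sigma/d_{\max}$. Each stated hypothesis thus implies $\rho\ge2\eta$.
\end{proof}

\textbf{Learning algorithm:} Algorithm~\ref{alg} collects the steps. As in \cite{ddms}, the thresholds under noise depend on system parameters. Without noise no parameter is needed.

\begin{algorithm}[ht]
\caption{Topology learning with zero-injection clusters}\label{alg}
\textbf{Input:} $\tS$ and $\nu$; also $\sigma$ and $s$ if $\nu>0$. \quad\textbf{Output:} $\cU$ and $\cE$.
\begin{algorithmic}[1]
\State Find $\cU$ by the rule of Theorem~\ref{thm:Unoise}.
\State Find the edges that meet $\cU$. Use \eqref{edges} if $\nu=0$. Otherwise use the Hitting Regression or the Branch Test.
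\State Form $\cN_2$ from these edges.
\State Add every pair of distinct excited nodes outside $\cN_2$ that passes \eqref{test}.
\end{algorithmic}
\end{algorithm}

\textbf{Computational Complexity:} Step 1 takes one eigendecomposition and $N$ convex quadratic programs. Step 2 takes $O(N^3)$ operations without noise. Under noise it takes in addition $|\cU|$ linear programs of size $O(N)\times O(N)$, or $O(N^4)$ operations for the Branch Test. Steps 3 and 4 take $O(N^3)$ operations.

\begin{theorem}[Main theorem]\label{thm:main}
Under Assumptions~\ref{a:unc}, \ref{a:irr} and~\ref{a:loop}, Algorithm~\ref{alg} returns $\cU$ and all of $\cE$, including the edges at the reference, in each of these cases:
\begin{itemize}
\item[(a)] there is no noise;
\item[(b)] $\snr\ge\max\{91\chi\ell s^2/\alpha,\ 3\kappa s\}$, and the Hitting Regression is used;
\item[(c)] the grid is tree-clustered, $\snr\ge\max\{12\chi\mu,\ 3\kappa\}\,s$, and the Branch Test is used.
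\end{itemize}
Moreover:
\begin{itemize}
\item[(d)] Under Assumption~\ref{a:unc}, (D1) and (D2), the algorithm with the Branch Test returns $\cU$ and is correct on all pairs of non-reference nodes if
\begin{equation}\label{new}
\snr>2\sqrt2\,s_{id}\quad\text{and}\quad
\snr\ge\min\Big\{2\kappa s_{id},\ \frac{d_{\max}}{\bmin^2\sigma}\Big\}.
\end{equation}
\end{itemize}
\end{theorem}
\begin{proof}
Part (a) follows from Theorems~\ref{thm:U}, \ref{thm:ratio} and~\ref{thm:sign}. For the other parts we first bound $\gamma$. In (b), $\gamma\ge\alpha$, because a witness for $(b,u)$ with $b\in\cS$ differs from $b$. In (c), $\gamma\ge1/(\mu s)$ by Theorem~\ref{thm:tree}. In (d), Lemma~\ref{lem:old} applies, and $\gamma\ge1/s_{id}$ because each $u\in\cU$ has two excited neighbors. In each case $\snr>2\sqrt2/\gamma$, so Step 1 is correct by Theorem~\ref{thm:Unoise}. Step 2 is correct by Theorem~\ref{thm:lp} or~\ref{thm:tree}, and Step 4 by Theorem~\ref{thm:signnoise}. For (d), note that whether a pair of non-reference nodes lies in $\cN_2$ does not depend on the edges at the reference.
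\end{proof}

Condition \eqref{old} implies \eqref{new}, and so does $\snr\ge3\kappa s_{id}$. Thus (d) covers every instance of \cite[Theorem 8]{ddms}. A grid with excited terminal nodes and at least four excited nodes on each loop is tree-clustered and satisfies Assumption~\ref{a:loop}, so (a) and (c) apply to it.

\section{Limits of recovery}\label{sec:limits}
All examples below satisfy Assumption~\ref{a:unc}. With independent Gaussian injections and noise, equal covariances give equal laws. The conclusions therefore hold for every estimator and every sample size.

\begin{theorem}\label{thm:limits}
In each case below there are two grids with the same $\cV$, $\cU$ and $\tS$, whose edges between non-reference nodes differ.
\begin{itemize}
\item[(a)] There is no noise, and both grids are tree-clustered with arbitrarily large girth. So ``four'' cannot be lowered to ``three'' in Assumption~\ref{a:loop}.
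\item[(b)] There is no noise, all nodes of $\cU$ are internal, and both grids satisfy Assumption~\ref{a:loop}. So Assumption~\ref{a:irr} cannot be dropped.
\item[(c)] For any $t\ge1$, both grids are radial and satisfy (D1), with $\kappa=\chi=1$, $s=s_{id}=t+1$ and $\snr\ge t/528$.
\item[(d)] For any $t\ge1$ and $n\ge2$, both grids are radial and tree-clustered, with $\kappa=\chi=1$, $s=t+1$, $\mu=2n$ and $\snr=t\sqrt n/4$.
\end{itemize}
\end{theorem}
\begin{proof}
(a) On $\cS=\{1,2,3\}$ take $D=\mathrm{diag}(1,1,8)$, $D'=\mathrm{diag}(169,169,8)$ and
\[
\hat H=\begin{bmatrix}15&0&-10\\0&15&-10\\-10&-10&40\end{bmatrix},\qquad
\hat H'=\begin{bmatrix}156&-39&-26\\-39&156&-26\\-26&-26&56\end{bmatrix}.
\]
Multiplying out,
\[
\hat HD^{-1}\hat H=\hat H'D'^{-1}\hat H'=
\begin{bmatrix}237.5&12.5&-200\\12.5&237.5&-200\\-200&-200&400\end{bmatrix}.
\]
All row sums of $\hat H$ and $\hat H'$ are positive. So both graphs have the edges $(01),(02),(03),(13),(23)$, and only the second has $(12)$. In each graph, replace each of the five common edges, of susceptance $\beta$, by a path of $r$ edges of susceptance $r\beta$ through new zero-injection nodes. The Kron reductions are $\hat H$ and $\hat H'$. In both grids $P$ interpolates linearly along the paths, so \eqref{cov} gives the same $\Sigma$. Every loop has at least three excited nodes and size at least $2r+1$.

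(b) Let $\cU=\{u,v\}$, $\cS=\{a\}$ and $d_a=1$. The first grid is the path $0,u,v,a$ with all susceptances $4$. The second is the loop with $\beta_{0u}=\beta_{va}=2$ and $\beta_{ua}=\beta_{0v}=1$. Both have $P(u,a)=1/3$, $P(v,a)=2/3$ and $\hat H=4/3$.

For (c) and (d) we use the following fact. Suppose $\|\Sigma-\Sigma'\|<\nu$, and write $\Sigma-\Sigma'=E_+-E_-$ in positive and negative parts. For small $\tau>0$, the noise covariances $E_-+\tau I$ and $E_++\tau I$ are positive definite, have norm at most $\nu$, and give the two grids the same $\tS$.

(c) Take the paths $0,c,a,u,b$ and $0,c,u,a,b$, with $\cU=\{u\}$, $D=I$, $\beta_{au}=t$ and all other susceptances $1$. Put $h=1/t$. With rows $c,a,u,b$ and columns $c,a,b$, the maps from injections to angles are
\[
J=\begin{bmatrix}1&1&1\\1&2&2\\1&2&2+h\\1&2&3+h\end{bmatrix},\qquad
J'=\begin{bmatrix}1&1&1\\1&2+h&2+h\\1&2&2\\1&2+h&3+h\end{bmatrix}.
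\]
Both have Frobenius norm below $8$, and $J-J'$ has Frobenius norm $2h$. So $\|JJ^T-J'J'^T\|\le32h$, and we take $\nu=33h$. Both Kron reductions are paths with susceptances at most $1$. Hence $\|\hat H\|\le4$ and $\sigma\ge1/16$ in both grids.

(d) Take the path $0,u_1,\dots,u_n,a$ with $\cS=\{a\}$, $\beta_{u_1u_2}=t$ and all other susceptances $1$. The second grid exchanges the labels $u_1$ and $u_2$. Now $X$ and $X'$ are vectors of norm at most $\sqrt{n+1}$, and $\|X-X'\|\le\sqrt2/(tn)$. Thus
\[
\|\Sigma-\Sigma'\|=\sigma\|XX^T-X'X'^T\|\le\frac{2\sigma\sqrt{2(n+1)}}{tn}<\frac{4\sigma}{t\sqrt n}=:\nu.\qedhere
\]
\end{proof}

\section{Conclusion}\label{sec:concl}
Loopy grids with adjacent zero-injection nodes can be learned from voltages alone, through the hitting probabilities of a random walk. Among conditions that count the excited nodes on every loop, four is the exact threshold. For bounded $\kappa$, the worst-case SNR needed under (D1) and (D2) is of order exactly $s_{id}$. On tree-clustered grids satisfying Assumption~\ref{a:loop}, with $\kappa$ and $\chi$ bounded, it lies between orders $s\sqrt\mu$ and $s\mu$.

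Several questions remain. Assumption~\ref{a:irr} characterizes the ratio formula, but other methods may learn particular grids that violate it. We do not claim optimality in $\kappa$ or $\chi$, or of Theorem~\ref{thm:main}(b), where $\alpha$ can be very small for large clusters. Our results concern the DC model in the large-sample limit. Finite-sample bounds and AC models are left for future work.

\appendix
In both proofs we view the $\beta_{ij}$ as conductances. By Rayleigh's monotonicity law \cite{ds}, deleting edges cannot increase an effective conductance. So a node joined to a set by a path of $r$ edges has effective conductance at least $\bmin/r$ to that set.

\subsection{Proof of Theorem~\ref{thm:lp}}\label{app:lp}
Put $\delta=4\epsilon/\alpha$. By Lemma~\ref{lem:int}, every entry of $F^+-F$ lies in $[0,\delta]$; in the columns indexed by $\cB$ the error is at most $2\epsilon$. Hence $|(e_u-x)^T(F^+-F)e_k|\le\delta$ for every feasible $x$ and every $k$.

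The vector $x^*_j=\beta_{uj}/L(u,u)$ is feasible, and $(e_u-x^*)^TFe_k=0$ for $k\ne u$ by \eqref{Finv}. So the optimal value of \eqref{lp} is at most $\delta$, and $|(e_u-\hat x)^TFe_k|\le2\delta$ for $k\ne u$. Let $z=\hat x-x^*$ and $f=F^Tz$. Then $|f_k|\le2\delta$ for $k\ne u$.

The entry $\Gamma(v,v)$ is the effective resistance from $v$ to $\cB$, so it is at most $\ell/\bmin$. By \eqref{Finv}, column $j$ of $F^{-1}$ has absolute sum at most $2\ell s$ if $j\in\cU$, and at most $1+\ell s\le2\ell s$ if $j\in\cB$. As $z^T=f^TF^{-1}$,
\[
|z_j-f_uF^{-1}(u,j)|\le4\delta\ell s\qquad(j\in\cV).
\]
Taking $j=u$, where $z_u=0$, gives $|f_u|F^{-1}(u,u)\le4\delta\ell s$. Since $|F^{-1}(u,j)|\le F^{-1}(u,u)$ and $64\sqrt2<91$,
\[
|z_j|\le8\delta\ell s=\frac{32\sqrt2\,\chi\ell s}{\alpha\,\snr}<\frac1{2s}.
\]
Finally, $x^*_j\ge1/s$ if $j$ is a neighbor of $u$, and $x^*_j=0$ otherwise.\qed

\subsection{Proof of Theorem~\ref{thm:tree}}\label{app:tree}
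\emph{Heavy leaves.} Let $v\in\cC$. A \emph{branch} at $v$ is a component of $T_{\cC}-v$, and there are at least two. If $j$ is the neighbor of $v$ in a branch, \eqref{g} gives $g(v,b)=\beta_{vj}Q_v(j,b)$ for each $b\in\partial\cC$ in that branch. The sum over these $b$ is the current that enters $v$ from the branch when $v$ is held at potential $0$ and the leaves at potential $1$. This is the effective conductance of the branch. It is at least $\bmin/|\cC|$, because a path from $v$ to a leaf has at most $|\cC|$ edges. So every branch at $v$ has a leaf $b$, called \emph{heavy for $v$}, with
\begin{equation}\label{heavy}
g(v,b)\ge\frac{\bmin}{\mu},\qquad P(v,b)\ge\frac{g(v,b)}{L(v,v)}\ge\frac1{\mu s}.
\end{equation}
Here we used $\Gamma(v,v)L(v,v)\ge1$. Two branches give two distinct heavy leaves, so $\gamma\ge1/(\mu s)$.

Now let $\snr\ge12\chi\mu s$. Since $8\sqrt2<12$, we have $8\epsilon\mu s<1$.

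\emph{The groups are the clusters.} At any noise level, $P^-\le P$ and Lemma~\ref{lem:struct}(b) show that a node of $\cC$ is linked only to nodes of $T_{\cC}$. Conversely, let $(wz)$ be an edge with $w\in\cC$. If $z\in\cB$, then $P(w,z)\ge1/s>2\epsilon$, so the pair is linked. If $z\in\cC$, let $b$ be heavy for $w$ in the branch containing $z$. The walk from $w$ to $b$ passes through $z$, so $P(z,b)\ge P(w,b)>2\epsilon$ by \eqref{heavy}. Exchanging $w$ and $z$ gives a second such leaf, on the other side of the edge. So every edge of $T_{\cC}$ is a link.

\emph{Non-edges are rejected.} Let $w,z\in T_{\cC}$ be linked but not adjacent. Take $v\in\cC$ in the interior of the path between them. Then $\cA_v(w)$ and $\cA_v(z)$ lie in different branches at $v$, so they are disjoint.

\emph{Edges are accepted.} Let $(wz)$ be an edge of $T_{\cC}$ and $v\in\cC\setminus\{w,z\}$. Name the ends so that $w$ is nearer to $v$; then $w\in\cC$. Let $b$ be heavy for $w$ in the branch containing $z$. Let $c$ be heavy for $v$ in a branch not containing $w$. Then $c$ is a witness for both $(w,v)$ and $(z,v)$.

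A walk that steps from $w$ to $z$ and never returns to $w$ avoids $v$. Also, every walk from $w$ to $b$ passes through $z$. Therefore
\[
Q_v(z,b)\ge Q_v(w,b)\ge\frac{\beta_{wz}Q_w(z,b)}{L(w,w)}\ge\frac{g(w,b)}{s\bmin}.
\]
Every walk from $v$ to $b$ passes through $w$, and $\Gamma(v,w)=F(w,v)\Gamma(v,v)\le\Gamma(v,v)$ by the symmetry of $\Gamma$. Therefore
\[
\frac{P(v,b)}{P(v,c)}=\frac{F(v,w)P(w,b)}{P(v,c)}=\frac{\Gamma(v,w)g(w,b)}{\Gamma(v,v)g(v,c)}\le\frac{g(w,b)}{g(v,c)}.
\]
For $j\in\{w,z\}$, Lemma~\ref{lem:int}, $F^+\le1$, \eqref{split} and \eqref{heavy} now give
\begin{align*}
P^-(j,b)-F^+(j,v)P^+(v,b)
&\ge P(j,b)-F^+(j,v)P(v,b)-4\epsilon\\
&\ge Q_v(j,b)-4\epsilon\frac{P(v,b)}{P(v,c)}-4\epsilon\\
&\ge g(w,b)\Big(\frac1{s\bmin}-\frac{4\epsilon}{g(v,c)}-\frac{4\epsilon}{g(w,b)}\Big)\\
&\ge\frac{g(w,b)}{s\bmin}\,(1-8\epsilon\mu s)>0.
\end{align*}
Thus $b\in\cA_v(w)\cap\cA_v(z)$, as required.

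\emph{The non-adjacent case.} Here the clusters are single nodes. At any noise level no two nodes of $\cU$ are linked, every link is an edge, and every link is accepted. If $w\in\cU$ is adjacent to $z\in\cS$ and $\snr>2\sqrt2\,s_{id}$, then $P(w,z)\ge1/s_{id}>2\epsilon_z$, so the pair is linked.\qed

\end{document}
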